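# Label Poisoning of Gaussian Label Propagation Is NP-Hard to Approximate, Even in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Si, Zhu, Li and Hsieh (2019) attack label propagation by flipping $c$ training labels, chosen by a greedy or a probabilistic heuristic. We ask what any solver for their problem can guarantee in the worst case. For $n$ points in the plane and any fixed Gaussian kernel, we show that it is NP-hard to tell whether $c$ flips can raise the error rate to $1-\varepsilon$ or cannot raise it above $\varepsilon$. This holds for $\varepsilon=2^{-(\log n)^{1-\rho}}$ with any fixed $\rho\in(0,1)$. Under the Exponential Time Hypothesis (ETH), exhaustive search is optimal up to a polylogarithmic factor in the exponent, even for constant $\varepsilon$. The planar instances have exponentially small margins, but in three dimensions the bounds hold with margin $1/n$ on almost all points. We also consider data sets on which some attack reaches error $1-1/(32c^2)$. Given the propagation matrix, a polynomial-time solver finds an attack with error $\Omega(c^{-5})$, and under ETH no polynomial-time solver can always exceed $c^{-1/11}$.

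## 1 Introduction

Label propagation [1] is a basic method of graph-based semi-supervised learning (G-SSL). It joins the data points by Gaussian weights and extends the known labels harmonically. Liu et al. [2] showed that it can be very fragile: on a binary MNIST task, two or three flipped labels reduce it to random guessing.

For regression, the solver in [2] converges to a globally optimal perturbation. For classification, the attack is an integer program, which [2] calls NP-hard without giving a reduction. Its two solvers for this program have no guarantees. When they fail to find a damaging attack, we therefore cannot tell whether the model is robust. Could a better solver always recover a fixed share of the optimal damage? Could it at least do so for low-dimensional data, or when the model can be broken almost completely?

There are reasons to hope so. The scores are linear in the labels, the weights come from geometry, and poisoning of nearest neighbors has an additive approximation scheme in fixed dimension [3]. We show that the answer is nevertheless no, unless P = NP. Our contributions are as follows.

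- **Universality.** Every system of linear inequalities on $c$-subsets, with polynomially bounded integer coefficients, can be encoded as a poisoning problem in $\mathbb R^2$. In $\mathbb R^3$ the encoding has inverse-polynomial margins (Theorem 1).
- **An all-or-nothing gap.** In both dimensions it is NP-hard to distinguish optimal poisoned error $1-o(1)$ from $o(1)$, although the clean error is $o(1)$ (Theorem 2). This limits certificates of robustness as well as attacks.
- **Small budgets.** Under ETH, the same distinction for a constant gap needs time $n^{c/\operatorname{polylog}c}$. Exhaustive search takes $n^{c+O(1)}$ operations (Theorem 3).
- **What can be guaranteed.** If some attack has error at least $1-1/(32c^2)$, the best error guaranteed in polynomial time is $c^{-\Theta(1)}$. The solver takes the propagation matrix as input, and the hardness assumes ETH (Theorem 4).

All of these are worst-case statements for an exact budget. Section 4 discusses their scope.

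## 2 Related Work

Work on label poisoning in G-SSL since [2] has mainly produced heuristics and exact solvers. Franci et al. [4] rank labels by influence. Sabanayagam et al. [5] certify wide graph neural networks by mixed-integer programming. For $k$-nearest neighbors, Vartanian et al. [6] prove that optimal training-time attacks are NP-hard. Ihara Centurion et al. [3] approximate the optimal label flips for $k$-nearest neighbors within additive error rate $\varepsilon$, in time $n\cdot2^{2^{O(d+k/\varepsilon)}}$. Theorem 2 rules out such a scheme for label propagation already at $d=2$.

The closest lower bounds we know concern opinion dynamics. Boyd et al. [7] prove hardness of approximation within some constant for placing zealots in a harmonic model. Ristache et al. [8] reduce set cover to maximizing the median opinion. Our results differ in two respects: 1) those reductions choose the graph freely, whereas ours is the complete Gaussian graph of a low-dimensional point set; 2) our gap is in the fraction of changed predictions, and it spans almost all of $[0,1]$.

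We use several earlier ideas. Amaldi and Kann [9] proved strong multiplicative hardness for satisfying linear inequalities in binary variables. We need instances in which all the inequalities can be satisfied. Our reduction has one item for each local assignment of a constraint, as in [10]; see [11] for related reductions to halfspaces. Its consistency test resembles min-wise hashing [12]. The planar construction uses the standard exponential tilting of a killed random walk. The solver combines systematic sampling [13], a perceptron-type update, and the coefficient truncation and round-or-cut method of [14].

## 3 Limits of Label Poisoning in G-SSL

### 3.1 Problem setting

The data are $n=n_l+n_u$ points in $\mathbb R^d$, with repetitions allowed. Of these, $n_l$ have labels $y_l\in\{\pm1\}^{n_l}$. Fix a rational $\gamma>0$, let $S_{ij}=\exp(-\gamma\|x_i-x_j\|^2)$, and let $D$ be the degree matrix. The unlabeled points receive the *scores*
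$$f=Ky_l,\qquad K=(D_{uu}-S_{uu})^{-1}S_{ul}.$$

An *attack* is a set $F$ of at most $c$ labeled points whose labels are flipped. Write $f_F$ for the resulting scores. Given reference labels $y_v$ for the unlabeled points, define
$$\operatorname{err}(F)=\frac1{n_u}\#\{v:\ y_vf_F(v)\le0\},\qquad \mathrm{OPT}=\max_{|F|\le c}\operatorname{err}(F).$$
Up to scaling and the treatment of ties, this is the classification problem of [2, Section 3.5]. There the reference is either the ground truth or the clean prediction. Our results hold for both choices, and our lower bounds do not depend on how ties are treated.

We write $\mathrm{Gap}_d(\varepsilon)$ for the following promise problem. Given a data set in $\mathbb Z^d$ with $\operatorname{err}(\emptyset)\le\varepsilon$ and a budget $c\ge2$, distinguish
$$\mathrm{OPT}\ge1-\varepsilon\qquad\text{from}\qquad\mathrm{OPT}\le\varepsilon.$$

### 3.2 Toy example

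A chain of nearby points acts as a wire that carries a label. In the plane, however, two wires that cross would normally mix their signals. The following example shows how to prevent this.

Scale the lattice so that a displacement $\Delta$ has weight $Q^{-\|\Delta\|^2}$, with $Q$ large. At every point of a wire put about $Q^{15}$ labeled points, half of each sign. Their labels cancel, but they raise the degree to about $Q^{15}$. A hop by $\Delta$ now transmits a fraction of the signal close to
$$Q^{-15-\|\Delta\|^2}=Q^{-8\Delta_1}\cdot Q^{\,1-\|\Delta-(4,0)\|^2}.\tag{1}$$
Along a path, the product of the first factors depends only on the endpoints. Thus the second factor decides which paths matter.

Consider the crossing wires $\{(4t,t)\}_t$ and $\{(4t+2,-t)\}_t$. A forward step along either wire has second factor $1$. A hop between the wires has second factor at most $Q^{-3}$. The two signals therefore pass through each other, although $(0,0)$ and $(2,0)$ are closer to each other than to their own neighbors.

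The attacker could flip the added labels, too. To make this useless, we surround the circuit with a ring of points. The ring keeps all test predictions correct unless the whole budget is spent on the intended labels.

### 3.3 A unified reduction

A *threshold system* has $r$ items, a budget $c$ with $1\le c<r/2$, and $m$ inequalities
$$a_j(F):=\sum_{i\in F}a_{ji}\ \ge\ b_j$$
on sets $F$ of exactly $c$ items. The coefficients are integers of either sign. Its *size* is $M=\max(r,m,\max|a_{ji}|,\max|b_j|)$.

**Theorem 1 (Universality).** *Let $d\in\{2,3\}$. Given a threshold system and an integer $U\ge1$, one can construct in time $\operatorname{poly}(M,U)$ a data set in $\mathbb Z^d$ with the following properties. The items are among its labeled points, and it contains $m$ equally large groups of unlabeled test points.*

1. *All but a $1/U$ fraction of the points are test points.*
2. *If $|F|\le c$ and $F$ is not a set of exactly $c$ items, all test scores are positive.*
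3. *If $F$ is a set of $c$ items, the scores in group $j$ are negative when $a_j(F)\ge b_j$ and positive otherwise.*
4. *If $d=3$, all these scores have absolute value at least $1/n$.*

The proof is in Appendix A. Give every unlabeled point the true label $+1$. By property 2, the clean prediction agrees with this on all test points. For either reference, $\operatorname{err}(F)$ is then within $1/U$ of the fraction of inequalities that $F$ satisfies. This fraction is taken to be zero in case 2.

To obtain hard threshold systems, we start from a constraint satisfaction problem (CSP) in which each constraint reads at most $q$ variables. Its *value* is the largest fraction of constraints satisfied by one assignment.

**Lemma 1 (From constraints to inequalities).** *Fix $q$. Given a $q$-CSP with $c$ constraints and alphabet $\Sigma$, and $\zeta\in(0,1)$, one can construct in time $\operatorname{poly}(c,|\Sigma|,1/\zeta)$ a threshold system with budget $c$ and size $\operatorname{poly}(c,|\Sigma|,1/\zeta)$ such that:*

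- *if the CSP is satisfiable, some $c$-set satisfies every inequality;*
- *if its value is at most $\zeta$, every $c$-set satisfies at most a $(2q+3)\zeta^{1/(2q+1)}$ fraction of them.*

The proof is in Appendix B. The budget equals the number of constraints, however large the alphabet is.

### 3.4 Lower bounds for every solver

We use three known results. In each, the task is to distinguish satisfiable CSPs from those of value at most $\zeta$.

- **(H1)** For every $\rho\in(0,1)$ there is a constant $q$ with the following property. Every NP language reduces in polynomial time to this task for $q$-CSPs, with $\zeta=2^{-(\log\nu)^{1-\rho}}$ and $|\Sigma|=\operatorname{poly}(1/\zeta)$ on inputs of length $\nu$ ([15]; see [16, Theorem 1.5]).
- **(H2)** Assume ETH. For every constant $\zeta>0$ there is $C'$ such that the task cannot be solved in time $|\Sigma|^{\kappa/\log^{C'}\kappa}$ for 2-CSPs with $\kappa$ variables and $O(\kappa)$ constraints [17].
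- **(H3)** Assume ETH. The task has no polynomial-time algorithm for 2-CSPs on the complete graph with $\kappa$ vertices and $\zeta=2^{(\log\kappa)^{3/4}}/\kappa$ [18, Theorem 1].

**Theorem 2 (All or nothing).** *For $d\in\{2,3\}$ and every $\rho\in(0,1)$, the problem $\mathrm{Gap}_d\big(2^{-(\log n)^{1-\rho}}\big)$ is NP-hard.*

*Proof.* Apply (H1) with $\rho/2$, then Lemma 1, then Theorem 1 with $U=\nu$. We obtain $n\le\operatorname{poly}(\nu)$ points with clean error at most $1/\nu$. In the satisfiable case, $\mathrm{OPT}\ge1-1/\nu$. In the other case, for large $\nu$,
$$\mathrm{OPT}\le(2q+3)\,2^{-(\log\nu)^{1-\rho/2}/(2q+1)}+1/\nu\le2^{-(\log n)^{1-\rho}}.\qquad\square$$

The budgets in the experiments of [2] are small, so the dependence of the running time on $c$ also matters.

**Theorem 3 (Exhaustive search is nearly optimal).** *Assume ETH. For $d\in\{2,3\}$ and every constant $\varepsilon\in(0,1/2)$, there is $C$ such that $\mathrm{Gap}_d(\varepsilon)$ cannot be solved in time $n^{O(c/\log^Cc)}$.*

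*Proof.* Use (H2) with $\zeta=(\varepsilon/14)^5$. By repeating all constraints equally often, we may assume $c=\Theta(\kappa)$. Lemma 1 and Theorem 1, with $U=\lceil2/\varepsilon\rceil$, give an instance of $\mathrm{Gap}_d(\varepsilon)$ with
$$n\le(\kappa|\Sigma|)^{O(1)}\le|\Sigma|^{O(\log\kappa)}.$$
An algorithm with $C=C'+2$ would contradict (H2). $\square$

These reductions also apply to finding an attack. Given a proposed attack, we can count the inequalities it satisfies. An attack with error above $\varepsilon$ thus reveals that the CSP is satisfiable. For randomized solvers, including the probabilistic method of [2], Theorem 2 gives the same conclusion provided $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

### 3.5 A solver with a guarantee

Even when almost every prediction can be corrupted, no constant error rate can be guaranteed. One can still guarantee a rate that depends only on the budget.

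**Theorem 4 (Polynomial dependence on the budget).** *Let $c\ge2$.*

1. *Given $K$ and the labels, a deterministic algorithm using $\operatorname{poly}(n)$ arithmetic operations and comparisons finds an attack with error at least $c^{-5}/2048$ whenever $\mathrm{OPT}\ge1-1/(32c^2)$. This holds for every real matrix $K$. For rational $K$, the algorithm runs in polynomial time.*
2. *Assume ETH, and let $d\in\{2,3\}$. No polynomial-time algorithm distinguishes $\mathrm{OPT}\ge1-1/(32c^2)$ from $\mathrm{OPT}\le c^{-1/11}$.*

Like the probabilistic method of [2], the solver maintains flip probabilities. They lie in
$$\mathcal Z=\Big\{z\in[0,1]^{n_l}:\sum_iz_i=c\Big\}.$$
To round $z$, lay out consecutive half-open intervals of lengths $z_i$ on $[0,c)$. For $\theta\in[0,1)$, select the indices whose intervals contain $\theta,\theta+1,\dots,\theta+c-1$. This has at most $n_l+1$ outcomes, each a $c$-set. For uniform $\theta$, index $i$ is selected with probability $z_i$.

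> **Algorithm 1: Round-or-cut solver for exactly $c$ flips**
>
> Start with $z=(c/n_l)\mathbf 1$. Repeat at most $512c^5n_l+1$ times:
>
> 1. Record every rounding of $z$, and every set obtained from one by exchanging a single element.
> 2. For each unlabeled point $v$, compute the affine function $\psi_v$ of Lemma 4. Call $v$ *cut* if $\psi_v(z)\ge1+1/(2c)$.
> 3. If at most half the unlabeled points are cut, stop.
> 4. Let $\bar\psi$ be the average of $\psi_v$ over the cut points. Replace $z$ by the Euclidean projection of $z-\nabla\bar\psi/(64c^3n_l)$ onto $\mathcal Z$.
>
> Return the recorded set with the largest error.

We run the algorithm for each attack size from $2$ to $\min(c,n_l)$, and try the smaller attacks directly. Theorem 4 is proved in Appendix C.

## 4 Scope of the Lower Bounds

**Precision.** The planar construction decides predictions by exponentially small scores, and it uses labels of opposite signs at the same location. The three-dimensional construction needs neither feature. Its lower bounds survive any perturbation of the scores smaller than $1/n$.

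**Repeated points and class balance.** In both constructions, all weights and test scores have absolute value at least $2^{-\operatorname{poly}(n)}$. By diagonal dominance, $\|(D_{uu}-S_{uu})^{-1}\|_\infty$ is at most the reciprocal of the smallest weight. Hence perturbing the equations by a small enough $2^{-\operatorname{poly}(n)}$ changes no test prediction. In particular, the points can be made distinct, with rational coordinates.

We can also add a distant cluster of $2c+1$ negative labels and $n_u$ unlabeled points of class $-1$. No attack changes the predictions there. This balances the classes, and the gap becomes $(1-\varepsilon)/2$ versus $\varepsilon/2$. So it is NP-hard to distinguish a robust model from one that can be reduced essentially to random guessing.

**Budget.** Our reductions use the budget exactly: $c+1$ flips corrupt every test point. They give no lower bound for solvers that may exceed the budget.

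## 5 Conclusion

Unless P = NP, no efficient replacement for the classification solvers of [2] has a constant-factor guarantee, even for planar data on which almost every prediction can be corrupted. When the optimal error is at least $1-1/(32c^2)$, the best guarantee is inverse-polynomial in the budget, assuming ETH. We have not determined its exponent, which lies between $1/11$ and $5$. We also leave open the case of points on a line, and the case of the plane with inverse-polynomial margins.

## Appendix A: Proof of Universality

### A.1 Preparation

**Making the inequalities homogeneous.** We use $k=2r-2c$ labeled points, called *inputs*. The first $r$ are the items and have label $+1$. The other $r-2c$ have label $-1$. Thus the clean input labels sum to $2c$.

Define an $m\times k$ matrix by $A_{ji}=4M^2+A'_{ji}$, where
$$A'_{ji}=a_{ji}\ \ (i\le r),\qquad A'_{j,r+1}=a_j([r])-2b_j+1,\qquad A'_{ji}=0\ \ (i>r+1).$$
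Each row of $A'$ has $\ell_1$-norm at most $2M^2+2M+1<4M^2$. So $A$ has positive integer entries.

Let $y\in\{\pm1\}^k$ be the input labels after an attack $F$. If $F$ is a set of $c$ items, then
$$\sum_iy_i=0,\qquad (Ay)_j=2\big(b_j-a_j(F)\big)-1.\tag{2}$$
This integer is odd, and it is negative exactly when $F$ satisfies inequality $j$. Every other attack flips at most $c-1$ items, so
$$\sum_iy_i\ge2,\qquad (Ay)_j\ge1.\tag{3}$$

**Scale.** We describe both data sets on the integer lattice and then multiply all coordinates by an integer $t_0$. With $Q=e^{\gamma t_0^2}$, the weights in the unscaled coordinates are
$$w(p,p')=Q^{-\|p-p'\|^2}.$$
Let $P$ count the inputs and the unlabeled points other than test points. In both constructions, $P=\operatorname{poly}(M)$ does not depend on $Q$, and $P\ge k,m$.

Put $Q_0=C_0P^5U$, where $C_0$ is a large absolute constant. Take the least $t_0$ with $\gamma t_0^2\ge\lceil\log_2Q_0\rceil$. Then $Q_0\le Q\le\operatorname{poly}(Q_0)$. All constants in $O(\cdot)$ below are absolute.

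**Harmonic equations.** Extend $f$ to the labeled points by their labels after the attack. Then $|f|\le1$, and at every unlabeled point $v$,
$$\sum_{v'}w(v,v')\big(f(v)-f(v')\big)=0.\tag{4}$$
The solution is unique, so unlabeled points at the same site have the same score. When (4) is summed over a set of unlabeled points, the pairs inside the set cancel.

**Lemma 2 (Wires have nearly constant score).** *Let $H$ be a set of data points with at most one labeled point. Suppose it occupies $h$ lattice sites that are connected by unit steps. If the total weight between $H$ and its complement is $\Gamma$, then $\max_Hf-\min_Hf\le2Qh\Gamma$.*

*Proof.* Take $v,v'\in H$ at distance at most $1$ with $f(v)>f(v')$. Split $H$ into $H^+=\{x\in H:f(x)\ge f(v)\}$ and $H^-=H\setminus H^+$. One of these sets has no labeled point. Summing (4) over it gives
$$\sum_{x\in H^+,\,x'\in H^-}w(x,x')\big(f(x)-f(x')\big)\le2\Gamma.$$
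All terms are nonnegative and $w(v,v')\ge1/Q$, so $f(v)-f(v')\le2Q\Gamma$. Any two points of $H$ are joined by at most $h$ such steps. $\square$

### A.2 Three dimensions

For $i\in[k]$ and $j\in[m]$, the data set has the following parts.

- *Source $i$* has one point at each site $(t,4i,0)$, for $0\le t\le4m$. The point with $t=0$ is input $i$.
- *Reader $j$* has one point at each site $(4j,t,4)$, for $1\le t\le4k$. It also has $\lceil Q\rceil$ test points at $(4j,0,4)$, which form group $j$.
- *Bridge $(i,j)$* consists of $A_{ji}$ points at $(4j,4i,2)$.

Only the inputs are labeled. We have $Q\le n\le Q^2$, and the non-test points form a fraction at most $P/Q\le1/U$.

Each bridge point has weight $Q^{-4}$ to one source point and to one reader point. Every other pair of points from different parts has squared distance at least $5$, and at least $16$ if one is a test point. These other pairs have total weight at most $P^2Q^{-5}+n^2Q^{-16}=O(P^2Q^{-5})$.

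Lemma 2 therefore applies to each source and reader with $\Gamma=O(PQ^{-4})$ and $h\le P$. Let $\phi_j$ be the score of group $j$. Then $f=y_i+O(P^2/Q)$ on source $i$, and $f=\phi_j+O(P^2/Q)$ on reader $j$. Equation (4) at a point of bridge $(i,j)$ shows that its score is
$$(y_i+\phi_j)/2+O(P^2/Q).$$

Now sum (4) over reader $j$ and multiply by $2Q^4$. This gives $\sum_iA_{ji}(\phi_j-y_i)=O(P^3/Q)$. For $C_0$ large,
$$\Big|\phi_j\sum_iA_{ji}-(Ay)_j\Big|\le\frac12.$$
By (2) and (3), $\phi_j$ has the required sign. Moreover $|\phi_j|\ge1/(2P)\ge1/n$. This proves Theorem 1 for $d=3$.

### A.3 Two dimensions

Set
$$\ell=200(k+m),\quad s=4\ell,\quad T=(k+m)s,\quad X=4T+2,\quad \eta=Q^{-\ell^2}.$$
Since $\ell\ge400$ and $8X=0.64\ell^2+16$, we have
$$8X+6\ell+16\le\ell^2.\tag{5}$$

**Construction.** There are three kinds of *relay sites*.

- Source $i$ consists of the sites $(4t,\ t-is)$, for $0\le t\le T$.
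- Reader $j$ consists of the sites $(4t+2,\ js-t)$, for $0\le t\le T$.
- Bridge $(i,j)$ is the site $(4t+1,\ t-1-is)$ with $t=(i+j)s/2$. Its height also equals $js-t-1$.

We call $t$ the *layer* of the site. The relay sites are distinct and lie in $[0,X]\times[-T,T]$.

A relay site $p$ holds $\mu_p$ unlabeled points, where $\mu_p=A_{ji}$ at bridge $(i,j)$ and $\mu_p=1$ elsewhere. It also holds $W$ positive and $W$ negative labeled points, called *ballast*, where $|2W-Q^{15}|\le2$.

The remaining points are as follows.

- Input $i$ is at $x_i=(-\ell,-is)$.
- Group $j$ consists of $\lceil Q^{17}\rceil$ test points at $u_j=(X+3\ell+1,\ js-T)$.
- The *ring* has one unlabeled point at each lattice site on the boundary of $[-3\ell,\ X+6\ell+1]\times[-2T,2T]$.

There are at most $Q^{16}$ non-test points, so property 1 holds. Also $n\le Q^{18}$. We will use the following distances.

| Pair | Distance |
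|---|---|
| input, left side of the ring | $2\ell$ |
| test site, right side of the ring | $3\ell$ |
| input or test site, any other side of the ring | at least $T\ge8\ell$ |
| relay site, ring | at least $3\ell$ |
| relay site, test site | at least $3\ell+1$ |
| test site, input or another test site | at least $4\ell$ |

Draw an *arc* $p'\to p$ between relay sites when $\|p-p'-(4,0)\|=1$.

**Lemma 3 (Crossings do not interfere).** *No two relay sites differ by $(4,0)$. The arcs are exactly the forward steps along sources, the forward steps along readers, one arc from source $i$ into bridge $(i,j)$, and one arc from that bridge into reader $j$.*

*Proof.* The relevant displacements are $(4,0)$, $(4,\pm1)$, $(5,0)$ and $(3,0)$. Modulo $4$, the first coordinate is $0$ on sources, $1$ on bridges and $2$ on readers.

A horizontal displacement of $4$ joins sites of the same kind in consecutive layers. For sources, the vertical displacement is $1$ modulo $s$. For readers, it is $-1$ modulo $s$. This leaves only the forward steps. Bridges lie in layers divisible by $s/2$, so no two are in consecutive layers.

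A displacement of $(5,0)$ leads from a source to a bridge, or from a bridge to a reader. For bridge $(i,j)$ in layer $t$, the two sites in question are source $i$ in layer $t-1$ and reader $j$ in layer $t+1$.

A displacement of $(3,0)$ would join a bridge in layer $t$ to a reader in layer $t-1$ or a source in layer $t+1$. In both cases the heights differ by $2$ modulo $s$, so this is impossible. $\square$

Write $\bar y=\frac1k\sum_iy_i$ and $\vartheta=\sum_{t\in\mathbb Z}Q^{-t^2}=1+O(1/Q)$. Steps 1 and 2 below hold for every attack, including those that flip ballast.

**Step 1: the ring computes $\bar y$.** The total weight leaving the ring is at most $n^2\eta^4$. By Lemma 2, the scores on the ring differ by at most $2Qn^3\eta^4\le Q^{56}\eta^4$.

Each input has total weight $\vartheta\eta^4+O(\eta^9)$ to the ring. Indeed, an infinite left side would give exactly $\vartheta\eta^4$, and all corrections come from distance at least $T$. The other points off the ring have total weight at most $n^2\eta^9$ to it.

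Fix a ring point $h$ and sum (4) over the ring. We obtain
$$\vartheta\eta^4\sum_i\big(f(h)-y_i\big)=O\big(kQ^{56}\eta^8+n^2\eta^9\big).$$
Hence
$$|f(h)-\bar y|\le\eta^3\qquad\text{for every ring point }h.\tag{6}$$

**Step 2: other attacks fail.** Let $D_j$ be the total weight from one point of group $j$ to all points outside that group. The ring contributes $\eta^9(1+O(1/Q))$. Everything else contributes at most $nQ^{-6\ell-1}\eta^9\le\eta^9/Q$. By (4) and (6),
$$f(u_j)=\bar y+O(1/Q).$$
In case (3) we have $\bar y\ge2/k$, so all test scores are positive. This proves property 2.

From now on, $F$ is a set of $c$ items. Thus $\bar y=0$, and the ballast labels cancel at every site.

**Step 3: the readers compute $Ay$.** At a relay site $p$, equation (4) becomes
$$D_pf(p)=\sum_{p'\ne p}\mu_{p'}w(p,p')f(p')+\sum_iw(p,x_i)y_i+O(n\eta^9).\tag{7}$$
Here $f(p)$ is the score of the unlabeled points at $p$, and $p'$ ranges over relay sites. The error term accounts for the ring and the test points.

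The coefficient $D_p$ is the total weight to all points except the unlabeled ones at $p$. Ballast at $p$ contributes $2W$. Other ballast contributes at most $2WP/Q$, and all remaining points contribute $O(P)$. So $D_p=Q^{15}(1+O(P/Q))$.

Substitute
$$g(p)=Q^{8p_1+15}\eta^{-1}f(p)$$
and multiply (7) by $Q^{8p_1}\eta^{-1}$. The terms transform as follows.

- The left side becomes $(1+O(P/Q))\,g(p)$.
- By (1), the coefficient of $g(p')$ becomes $\mu_{p'}Q^{1-\|p-p'-(4,0)\|^2}$. By Lemma 3, this equals $\mu_{p'}$ on arcs and is at most $\mu_{p'}/Q$ otherwise.
- The coefficient of $y_i$ becomes $Q^{-(2\ell-8)p_1-p_1^2-(p_2+is)^2}$. This equals $1$ at the first site of source $i$ and is at most $1/Q$ elsewhere.
- By (5), the error becomes $O(n\eta^7)=O(1/Q)$.

Define $B_{pp'}=\mu_{p'}$ if $p'\to p$ is an arc, and $B_{pp'}=0$ otherwise. Let $\beta$ equal $y_i$ at the first site of source $i$ and zero elsewhere. We have shown that
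$$g=Bg+\beta+Eg+e,\qquad \|E\|_\infty=O(P/Q),\quad\|e\|_\infty=O(P/Q),$$
where the matrix norm is the largest absolute row sum.

All arcs point to the right, so $B$ is nilpotent and $R=(I-B)^{-1}=\sum_{t\ge0}B^t$. By Lemma 3, two sites are joined by at most one directed path, and this path contains at most one bridge. The entries of $R$ are therefore at most $P$, and $\|R\|_\infty\le P^2$.

Since $\|RE\|_\infty\le1/2$, the identity $g=R(\beta+Eg+e)$ gives $\|g\|_\infty=O(P^2)$. Substituting this bound back gives $\|g-R\beta\|_\infty=O(P^5/Q)$.

Let $o_j=(X,js-T)$ be the last site of reader $j$. The path from the first site of source $i$ to $o_j$ has weight $A_{ji}$. Hence
$$g(o_j)=(Ay)_j+O(P^5/Q).\tag{8}$$

**Step 4: each group reads its own reader.** Consider (4) at a point of group $j$. By (6) and $\bar y=0$, the ring contributes $O(\eta^{12})$ to the weighted sum of scores. The inputs and the other groups contribute $O(n\eta^{16})$, and the ballast cancels. Thus
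$$D_jf(u_j)=\sum_p\mu_pw(u_j,p)f(p)+O(\eta^{12}).$$

Write $o_j-p=(\xi_1,\xi_2)$, so that $\xi_1\ge0$. Then
$$w(u_j,p)f(p)=\sigma\,Q^{-(6\ell-6)\xi_1-\xi_1^2-\xi_2^2}\,g(p),\qquad \sigma=\eta^{10}Q^{-8X-6\ell-16}.$$
The middle factor is $1$ at $p=o_j$ and at most $1/Q$ elsewhere. By (5), $\sigma\ge\eta^{11}$. Together with (8) and $\|g\|_\infty=O(P^2)$, this yields
$$D_jf(u_j)/\sigma=(Ay)_j+O(P^5/Q).$$
For $C_0$ large, the error is at most $1/2$. Property 3 now follows from (2), which completes the proof of Theorem 1. $\square$

## Appendix B: Proof of Lemma 1

**Construction.** Create an item $(e,\tau)$ for each constraint $e$ and each satisfying assignment $\tau$ to its variables. Add $2c+1$ dummy items with zero coefficients. Let $I_e$ be the set of items of $e$.

Let $p\le1$ be the power of $1/2$ with $\zeta^{1/(2q+1)}\le p<2\zeta^{1/(2q+1)}$. We mark the values in $\Sigma$ pairwise independently, each with probability $p$. To do so, embed $\Sigma$ in the smallest field of characteristic two with at least $\max(|\Sigma|,1/p)$ elements. For field elements $\lambda$ and $\lambda'$, mark $\alpha$ if the first $\log_2(1/p)$ bits of $\lambda\alpha+\lambda'$ vanish. There are polynomially many pairs $(\lambda,\lambda')$.

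For a constraint $e$ and a marking, let $J$ be the set of items, belonging to any constraint, that assign a marked value to some variable of $e$. For every $e$ and every $(\lambda,\lambda')$, include the inequality
$$|F\cap I_e|-c\,|F\cap J|+c^2\,|F\cap I_e\cap J|\ \ge\ 1.\tag{9}$$

**Completeness.** Let $F$ consist of the $c$ restrictions of a satisfying assignment. Then $|F\cap I_e|=1$. If $F\cap J$ is empty, (9) holds. Otherwise some variable of $e$ has a marked value, so the chosen item of $e$ lies in $J$. The left side is then at least $1-c^2+c^2=1$.

**Soundness.** Suppose the value is at most $\zeta$, and fix any $c$-set $F$. If (9) holds, then $F\cap I_e\ne\emptyset$, and
$$F\cap I_e\cap J\ne\emptyset\qquad\text{or}\qquad F\cap J=\emptyset.$$
Choose $e$ and $(\lambda,\lambda')$ uniformly. The average of $|F\cap I_e|$ is at most $1$, so the first alternative has probability at most $qp$.

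For the second alternative, let $L_x$ be the set of values that the items of $F$ assign to variable $x$. Call $e$ *small* if $F\cap I_e\ne\emptyset$ and $|L_x|\le p^{-2}$ for each variable $x$ of $e$. Choose a uniform value from every nonempty list, independently. This satisfies each small constraint with probability at least $p^{2q}$. Hence at most a $\zeta p^{-2q}$ fraction of the constraints are small.

If $F\cap I_e\ne\emptyset$ and $e$ is not small, some variable $x$ of $e$ has $|L_x|>p^{-2}$. The event $F\cap J=\emptyset$ requires that no value in $L_x$ is marked. By Chebyshev's inequality, this has probability at most $1/(p|L_x|)\le p$.

The satisfied fraction is therefore at most
$$(q+1)p+\zeta p^{-2q}\le(2q+3)\zeta^{1/(2q+1)}.\qquad\square$$

## Appendix C: Proof of Theorem 4

We identify sets with their indicator vectors. An attack $F$ causes an error at $v$ exactly when $a(F)\ge b$, where
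$$a_i=2y_vK_{vi}(y_l)_i,\qquad b=y_v(Ky_l)_v.$$

For $z\in\mathcal Z$, define a *random candidate* as follows. Round $z$ with uniform $\theta$ to get a set $F$. Choose $i\in F$ uniformly, and independently choose $j$ with probability $z_j/c$. If $j\notin F$, exchange $i$ for $j$ with probability $1/2$. Algorithm 1 records every possible outcome.

**Lemma 4 (Round or cut).** *Let $c\ge2$. Given $z\in\mathcal Z$ and an inequality $a(F)\ge b$, one can efficiently compute an affine function $\psi$ with $\|\nabla\psi\|_\infty\le4c$ such that:*

1. *$\psi(F)\le4c$ for every $c$-set, and $\psi(F)\le1$ for every $c$-set that satisfies the inequality;*
2. *if $\psi(z)<1+1/(2c)$, the random candidate satisfies the inequality with probability at least $c^{-5}/1024$.*

*Proof.* Put $\delta=1/(64c^2)$, and call $i$ *light* if $z_i<\delta$. Form a set $H$ by taking light indices in decreasing order of $a_i$, until $z(H)\ge\delta$ or none remain. Then $z(H)<2\delta<1$, so at least $c$ indices lie outside $H$. Let $G$ consist of the $c$ indices outside $H$ with the largest $a_i$. Put $\Delta=a(G)-b$.

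If $\Delta<0$, every satisfying set meets $H$. Take $\psi(x)=2-4c\,x(H)$. Property 1 holds, and property 2 is vacuous because $\psi(z)\ge2-1/(8c)$.

Now suppose $\Delta\ge0$. Let $d_i=|a_i-\min_{j\in G}a_j|$. For a $c$-set $F$ disjoint from $H$, define its *loss* as
$$a(G)-a(F)=\sum_{i\in F\triangle G}d_i.$$
Such a set satisfies the inequality exactly when its loss is at most $\Delta$. Put $\omega_i=\min(2,d_i/\Delta)$, with $0/0=0$ and $d/0=\infty$ for $d>0$. Define
$$\psi(x)=\sum_{i\in G}\omega_i(1-x_i)+\sum_{i\notin G\cup H}\omega_ix_i-4c\,x(H).$$
On a $c$-set, the first two sums total between $0$ and $4c$. A set that meets $H$ therefore has $\psi\le0$. A satisfying set that avoids $H$ has $\psi\le1$. This proves property 1.

Call $F$ *near* if it avoids $H$ and its loss is at most $\Delta c/(c-1)$. If $F$ avoids $H$ and is not near, then
$$\psi(F)\ge\min\Big(2,\frac c{c-1}\Big)\ge1+\frac1c.$$
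Let $\pi$ be the probability that the rounding of $z$ is near. The rounding has marginals $z$, so it meets $H$ with probability at most $2\delta$, and
$$\psi(z)=\mathbb E\,\psi(F)\ge\Big(1+\frac1c\Big)(1-\pi-2\delta)-8c\delta.$$
If $\pi\le1/(8c)$, the right side is at least $1+\frac1c-\frac1{4c}-\frac1{8c}>1+\frac1{2c}$. Under the hypothesis of property 2, we thus have $\pi>1/(8c)$.

Condition on a near rounding $F$. If it satisfies the inequality, the candidate does so with probability at least $1/2$. Otherwise, match $F\setminus G$ with $G\setminus F$. There are at most $c$ pairs, so exchanging some pair $(i,j)$ removes at least a $1/c$ share of the loss. The remaining loss is at most $\Delta$.

If $j$ is not light, it is drawn with probability at least $\delta/c$. If $j$ is light, then $j\notin H$ implies $z(H)\ge\delta$. Every index of $H$ then lies outside $F$ and has coefficient at least $a_j$, so it serves in place of $j$. In either case, the candidate succeeds with conditional probability at least $\delta/(2c^2)$. The overall probability is at least
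$$\frac1{8c}\cdot\frac\delta{2c^2}=\frac1{1024c^5}.\qquad\square$$

**Proof of part 1.** Let $F^*$ be an optimal attack. If $|F^*|\le1$, it is found directly. Otherwise consider the run for size $|F^*|$. Replacing $c$ by $|F^*|$ preserves the hypothesis and strengthens the conclusion, so assume $|F^*|=c$.

If at most half the points are cut, Lemma 4 shows that the random candidate has expected error at least $c^{-5}/2048$. Some recorded set is at least this good.

Suppose more than half are cut. Then $F^*$ causes an error at all but a $1/(16c^2)$ fraction of the cut points. Hence
$$\bar\psi(F^*)\le1+\frac1{4c},\qquad\bar\psi(z)\ge1+\frac1{2c}.$$
It follows that $\langle\nabla\bar\psi,z-F^*\rangle\ge1/(4c)$, while $\|\nabla\bar\psi\|_2^2\le16c^2n_l$. Projection onto $\mathcal Z$ does not increase the distance to $F^*$. With step size $\tau=1/(64c^3n_l)$, the update therefore reduces $\|z-F^*\|_2^2$ by at least
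$$\frac\tau{2c}-16c^2n_l\tau^2=\frac1{256c^4n_l}.$$
The initial squared distance is at most $2c$. So there are at most $512c^5n_l$ updates before the algorithm stops.

Each round uses polynomially many operations. In particular, the projection subtracts a common number from all coordinates and clips them to $[0,1]$, and this number is found by sorting. For rational $K$, the gradients have polynomial bit length regardless of $z$. The projection multiplies the common denominator by at most $n_l$. All bit lengths thus stay polynomial. $\square$

**Proof of part 2.** Start from (H3), where $c=\binom\kappa2$ and $\zeta=c^{-1/2+o(1)}$. Apply Lemma 1 with $q=2$, and Theorem 1 with $U=32c^2$. In the satisfiable case, $\mathrm{OPT}\ge1-1/(32c^2)$. In the other case,
$$\mathrm{OPT}\le7\zeta^{1/5}+\frac1{32c^2}=c^{-1/10+o(1)}\le c^{-1/11}$$
once $\kappa$ exceeds an absolute constant. Instances with smaller $\kappa$ can be solved in polynomial time by enumeration. A polynomial-time distinguisher would therefore contradict (H3). $\square$
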